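# Width Need Not Connect Muon's Solution Set: Two-Layer Loss Barriers from ReLU to GELU

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoupled weight decay $\lambda$ confines the limit points of AdamW, normalized gradient descent and Muon to balls of radius $1/\lambda$ in the max, Frobenius and operator norms. For wide two-layer ReLU networks, Zhang et al. (2026) proved that the interpolators in each ball form a connected set. We ask how far this extends to other activations. Among Lipschitz activations that vanish at zero and have one-sided slopes at zero and infinity, the result for Muon holds exactly for the positively homogeneous ones. For every other one, including GELU, SiLU and tanh, we construct a dataset and two solutions with identical singular values that remain separated at every larger width, even up to permutation. The squared-loss barrier is a fixed fraction of the loss of the zero network. For GELU and SiLU with inputs in the unit ball and small $\lambda$, we also determine the worst-case barrier at infinite width. It is $0$ in AdamW's ball, $\lambda^{-3}$ up to logarithms in the ball of normalized gradient descent, and $\Theta(\lambda^{-4})$ in Muon's ball.

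## 1 Introduction

Width is the usual explanation for mode connectivity. A wide network has spare neurons, so one solution can be built up in them while another is taken down. Zhang et al. (2026) showed that this explanation survives the norm constraints imposed by optimizers. For sufficiently wide two-layer ReLU networks, the solution sets of AdamW, Signum, normalized gradient descent (GD) and Muon are all connected.

Their paths multiply both layers of a neuron by $\sqrt t$. For ReLU, this multiplies the neuron's output and its squared norm by the same factor $t$. The identity fails for GELU, a variant of which is used in their GPT-2 experiments. One might expect the failure to be harmless at small weight decay, because GELU stays within a constant of ReLU while the outputs can be as large as $\lambda^{-2}$.

We show that the answer depends on the optimizer. The three constraints, which all give connectivity for ReLU, give three different orders of barrier for GELU (Table 1).

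| Optimizer | Norm | ReLU (Zhang et al., 2026) | GELU and SiLU (this paper) |
|---|---|---|---|
| AdamW, Signum | max | $0$ | $0$ |
| Normalized GD | Frobenius | $0$ | $\lambda^{-3}$ up to logarithms |
| Muon | operator | $0$ | $\Theta(\lambda^{-4})$ |

*Table 1: Worst-case barrier in mean squared error at infinite width, for two-layer networks, inputs in the unit ball and small $\lambda$. In the last two rows, the zero network has loss $O(\lambda^{-4})$ on every dataset that can be fitted.*

Our contributions, all for two-layer networks with squared loss, are as follows.

- **A barrier for Muon that width cannot remove.** For every non-homogeneous activation satisfying Assumption 3.1, we construct a dataset with $O(d)$ samples in dimension $d$ and two solutions with the same flat spectrum. At every larger width, each path between them in Muon's ball incurs a fixed fraction of the zero network's loss. The fraction depends only on the activation (Theorem 3.1).
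- **The exact scope of the connectivity theorem.** Under Assumption 3.1, Muon's solution set is connected at large width for all datasets if and only if the activation is linear on each half-line (Corollary 3.1).
- **A separation between optimizers.** AdamW's barrier on a fixed dataset is $O(m^{-2})$ at width $m$, for every continuous activation (Theorem 3.2). For normalized GD with GELU or SiLU and inputs in the unit ball, we prove upper and lower bounds that match up to logarithms (Theorem 3.3).

## 2 Background

### 2.1 Notation

A network of width $m$ has parameters $\theta=(W,\alpha)\in\mathbb R^{d\times m}\times\mathbb R^m$. Its output and its loss on a dataset $(x_i,y_i)_{i=1}^n$ are
$$f_\theta(x)=\sum_{j=1}^m\alpha_j\,\sigma(\langle W_j,x\rangle),\qquad \mathcal L(\theta)=\frac1n\sum_{i=1}^n\big(f_\theta(x_i)-y_i\big)^2 .$$
Here $W_j$ is the $j$-th column of $W$. The inputs are the rows of $X$ and may repeat. The norms $\|\cdot\|_{\max}$, $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ are the entrywise max, Frobenius, operator and nuclear norms. We regard $\alpha$ as a one-column matrix and set $R=1/\lambda$.

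A network is embedded in a larger width by adding zero neurons. "Connected" means path connected, and the empty set counts as connected. Positive constants $c,C$ depend only on $\sigma$ and may change between occurrences.

### 2.2 Optimizers and Their Norm Constraints

Under suitable conditions on its hyperparameters, a convergent run of AdamW ends in the max-norm ball of radius $1/\lambda$ (Xie and Li, 2024). The Lion-$\mathcal K$ framework gives analogous constraints in the max norm for Signum, the Frobenius norm for normalized GD with momentum, and the operator norm for Muon (Chen et al., 2024; 2025). Following Zhang et al. (2026), we impose the constraint on each layer and study the resulting sets. We make no claim about which of their points a training run selects.

### 2.3 Mode Connectivity

Low-loss paths between trained networks were found by Garipov et al. (2018) and Draxler et al. (2018). For shallow ReLU networks, regularized barriers vanish as the width grows (Freeman and Bruna, 2017; Baturin, 2026). With an $\ell_2$ penalty, sublevel sets are connected at width $n+1$ (Kim et al., 2025). The closest result to ours is Theorem 3.1 of Zhang et al. (2026), which connects the Frobenius and operator-norm solution sets at width $4P$, where $P$ counts activation patterns. These results use homogeneity, as do the convexity arguments of Bach (2017) and Haeffele and Vidal (2017).

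The disconnection examples we know bound the width in terms of the dataset. Kuditipudi et al. (2019) build a dataset for each given width, as do Venturi et al. (2019) for spurious valleys. Nguyen (2021) takes the width to be at most $n$, and the barrier of Zhang et al. (2026) is at width two. In our examples, one dataset and one barrier height serve all large widths.

## 3 Optimizer-Induced Barriers Beyond ReLU

### 3.1 Framework

**Assumption 3.1.** The activation $\sigma$ is $L$-Lipschitz, $\sigma(0)=0$, and $\sigma(z)/z$ has a limit as $z$ tends to each of $0^+$, $0^-$, $+\infty$ and $-\infty$.

This covers ReLU, leaky ReLU, GELU and its tanh approximation, SiLU, Mish, ELU and tanh. We call $\sigma$ *homogeneous* if $\sigma(tz)=t\sigma(z)$ for all $t\ge0$. Only the first two on this list are homogeneous.

**Definition 3.1 (Solution sets and barriers).** For $\kappa\in\{\max,F,{\rm op}\}$, let
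$$\mathcal B_\kappa(m,\lambda)=\{\theta:\|W\|_\kappa\le1/\lambda,\ \|\alpha\|_\kappa\le1/\lambda\},\qquad \mathcal O_\kappa(m,\lambda)=\{\theta\in\mathcal B_\kappa(m,\lambda):\mathcal L(\theta)=0\}.$$
The *barrier* is
$${\rm bar}_\kappa(m,\lambda)=\sup_{\theta,\theta'\in\mathcal O_\kappa(m,\lambda)}\ \inf_\gamma\ \max_t\mathcal L(\gamma(t)),$$
where $\gamma$ ranges over paths from $\theta$ to $\theta'$ in $\mathcal B_\kappa(m,\lambda)$. An empty supremum is zero. The *worst-case barrier at infinite width* is
$$\mathsf B_\kappa(\lambda)=\sup_{(X,y)}\ \limsup_{m\to\infty}{\rm bar}_\kappa(m,\lambda),$$
where the supremum is over finite datasets in any dimension with all $\|x_i\|_2\le1$.

One can always shrink $\alpha$ to zero, move $W$, and grow the new $\alpha$. Hence ${\rm bar}_\kappa(m,\lambda)\le\mathcal L(0)$. We first show that for Muon this bound is sharp up to a constant.

### 3.2 Muon: A Barrier at Every Large Width

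Our construction has three steps. First, non-homogeneity lets the data reward neurons of a definite size, so that a useful neuron cannot be faded in gradually. Second, the data restrict useful neurons to two families of directions. Third, either family can fill the operator-norm budget, but a mixture with a certain share of the second family cannot.

Apart from one coordinate, inputs and neurons will be $q\times q$ matrices. Put $D=q^2$, and let $\xi$ be a uniformly random signed permutation matrix. Then $\mathbb E\langle v,\xi\rangle^2=\|v\|_F^2/q$.

**Definition 3.2 (Line matrices).** A nonzero $v\in\mathbb R^{q\times q}$ is a *row matrix* if it is supported on one row and all entries of that row have the same absolute value. *Column matrices* are their transposes. Both are called *line matrices*.

For a line matrix, $|\langle v,\xi\rangle|$ does not depend on $\xi$. The next lemma is a robust converse. It is a signed analogue of the theorem of Friedgut, Kalai and Naor (2002) in its version for permutations (Ellis et al., 2015; Filmus, 2021).

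**Lemma 3.1 (Rigidity).** *Let $q\ge4$, $v\ne0$ and $Z=\langle v,\xi\rangle$. If $\mathbb E|Z^2-\mathbb EZ^2|\le\varepsilon\,\mathbb EZ^2$, then some line matrix $\tilde v$ satisfies $\|\tilde v\|_F=\|v\|_F$ and $\|v-\tilde v\|_F\le C\varepsilon^{1/4}\|v\|_F$. The constant $C$ is absolute.*

The third step is an uncertainty principle in the spirit of Donoho and Stark (1989). Write $v\otimes v$ for the operator $u\mapsto\langle v,u\rangle v$ on $\mathbb R^{q\times q}$.

**Lemma 3.2 (Rows and columns do not mix).** *Let $A$ be a finite sum of operators $v\otimes v$ over row matrices. Let $B$ be such a sum over column matrices with $\|v\|_F^2\ge\tau>0$, and put $\beta=\operatorname{tr}B/D$. Then*
$$\|I-A-B\|_*\ge\frac D4\,\beta\Big(1-\frac\beta\tau\Big).$$

The number of summands does not appear in this bound, which is why width cannot help. The two lemmas lead to our main result.

**Theorem 3.1.** *Let $\sigma$ satisfy Assumption 3.1 and not be homogeneous. There are $c,C>0$, depending only on $\sigma$, with the following property. For every $\lambda>0$ and every power of two $q\ge4$, there is a dataset with*
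$$d=q^2+1,\qquad n\le Cd,\qquad \|x_i\|_2\le C\lambda q,\qquad cq^2\lambda^{-2}\le\mathcal L(0)\le Cq^2\lambda^{-2},$$
*and there are $\theta^{\rm row},\theta^{\rm col}\in\mathcal O_{\rm op}(2q^2,\lambda)$ such that:*

*i) Both networks satisfy $WW^\top=\lambda^{-2}I$.*

*ii) For every $m\ge2q^2$, every path in $\mathcal B_{\rm op}(m,\lambda/(1+c))$ from a neuron permutation of $\theta^{\rm row}$ to a neuron permutation of $\theta^{\rm col}$ contains a point of loss at least $c\,\mathcal L(0)$.*

Zhang et al. (2026) ask whether two solutions can be joined through low-loss models of similar spectrum. In this example the endpoints have the same spectrum, yet every low-loss path increases the operator norm of some layer by a fixed factor.

The factor $1+c$ cannot be replaced by $\sqrt2$. Put two solutions in disjoint sets of neurons, grow $W'$ next to $W$, interpolate the second layer, and shrink $W$. The loss stays zero, and $\|[W\ W']\|_{\rm op}\le\sqrt2/\lambda$.

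**Corollary 3.1.** *Fix $\lambda>0$. Under Assumption 3.1, the following are equivalent:*

*i) $\sigma$ is homogeneous.*

*ii) For every dataset, $\mathcal O_{\rm op}(m,\lambda)$ is connected for all sufficiently large $m$.*

*iii) For every dataset, ${\rm bar}_{\rm op}(m,\lambda)\to0$ as $m\to\infty$.*

### 3.3 AdamW and Normalized GD: the Role of the Norm

Under the max norm, each new neuron brings its own budget. We can therefore free some neurons and install a reference solution in them, as in Freeman and Bruna (2017). We count the freed neurons by the vertex argument behind the Shapley–Folkman lemma (Starr, 1969).

**Theorem 3.2.** *Let $\sigma$ be continuous and suppose that $\mathcal O_{\max}(m_0,\lambda)\ne\emptyset$.*

*i) If $m\ge m_0+n+1$, then ${\rm bar}_{\max}(m,\lambda)\le\big(\frac{m_0+n+1}{m}\big)^2\mathcal L(0)$.*

*ii) If $m-\sqrt m\ge m_0+n+1$, then any two points of $\mathcal O_{\rm op}(m,\lambda)$ are joined by a path in $\mathcal O_{\max}(m,\lambda)$.*

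In particular, at large width the two solutions of Theorem 3.1 are joined at zero loss inside AdamW's ball, with the same weight decay.

The Frobenius norm lies between the two cases. Its ball allows only $O(R)$ neurons of norm above $\sqrt R$, and treating these as if they were ReLUs changes the output by $O(R^{3/2})$. The other neurons can be exchanged in random order at the same cost, by a variant of Maurey's sampling argument (see Barron, 1993). A construction on the even and odd halves of a hypercube shows that this exponent is optimal.

**Theorem 3.3.** *Consider inputs in the unit ball.*

*i) Let $\sigma$ satisfy Assumption 3.1 and differ from a homogeneous function by a bounded amount. For every dataset, $\lambda\le1$ and $m\ge8\lambda^{-3/2}$, we have ${\rm bar}_F(m,\lambda)\le C\lambda^{-3}$.*

*ii) Let $\sigma$ be GELU or SiLU. For every sufficiently small $\lambda$, there is a dataset in dimension $O(\log(1/\lambda))$ such that ${\rm bar}_F(m,\lambda)\ge\lambda^{-3}/\log^{11}(1/\lambda)$ for all $m\ge2/\lambda$. The bound also holds if the endpoints may be permuted.*

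Combining the three theorems gives Table 1.

**Corollary 3.2.** *For GELU or SiLU and all sufficiently small $\lambda$,*
$$\mathsf B_{\max}(\lambda)=0,\qquad \frac{\lambda^{-3}}{\log^{11}(1/\lambda)}\le\mathsf B_F(\lambda)\le C\lambda^{-3},\qquad c\lambda^{-4}\le\mathsf B_{\rm op}(\lambda)\le C\lambda^{-4}.$$

## 4 Conclusion and Future Work

Within the class of Assumption 3.1, homogeneity is necessary and sufficient for width to connect Muon's two-layer solution set on every dataset. For GELU and SiLU, the worst-case barrier distinguishes all three optimizer-induced norms.

Several questions remain. Our datasets are constructed so that the norm constraint is tight, and we have not optimized the constant in Theorem 3.1. It would be useful to know how large such barriers are on natural data. We keep the radius fixed as the width grows, so variants of Muon with width-dependent scaling, or with an output layer trained by AdamW, need a separate analysis. Finally, Theorem 3.2 shows that AdamW's barrier vanishes, but does not decide whether its entire GELU solution set is connected at finite width.

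## A Proofs in Section 3

Notation introduced in a subsection is local to it. Under Assumption 3.1, Cauchy–Schwarz gives
$$|f_{W,\alpha}(x)-f_{W',\alpha'}(x)|\le L\|x\|_2\big(\|\alpha-\alpha'\|_2\|W\|_{\rm op}+\|\alpha'\|_2\|W-W'\|_{\rm op}\big).\tag{1}$$
We also use two standard results.

- **Bonami's inequality** (O'Donnell, 2014, Chapter 9). A polynomial $Q$ of degree at most two in independent uniform signs satisfies $\mathbb EQ^4\le81(\mathbb EQ^2)^2$. By Hölder's inequality, $(\mathbb EQ^2)^{1/2}\le9\,\mathbb E|Q|$.
- **Symmetrization and contraction** (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Let $\zeta_1,\dots,\zeta_N$ be independent copies of a random vector $\zeta$ with $\|\zeta\|_2\le B$, and let $\varphi$ be 1-Lipschitz. Then
$$\mathbb E\sup_{\|v\|_2\le1}\Big|\frac1N\sum_l\varphi(\langle v,\zeta_l\rangle)-\mathbb E\varphi(\langle v,\zeta\rangle)\Big|\le\frac{4B}{\sqrt N}.\tag{2}$$

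### A.1 Muon

**Proof of Lemma 3.1.** We may assume that $\varepsilon$ is below a small absolute constant, since otherwise any line matrix of the right norm works. Normalize $\|v\|_F^2=q$, so that $\mathbb EZ^2=1$. Write $Z=\sum_is_iv_{i\pi(i)}$, with independent uniform signs $s_i$ and a uniform permutation $\pi$. Put $a_i=v_{i\pi(i)}^2$, $S=\sum_ia_i$ and $M=\max_ia_i$.

Since $\mathbb E[Z^2\mid\pi]=S$, Jensen's inequality gives $\mathbb E|S-1|\le\varepsilon$. Hence $\mathbb E|Z^2-S|\le2\varepsilon$. Moreover,
$$\mathbb E[(Z^2-S)^2\mid\pi]=2\Big(S^2-\sum_ia_i^2\Big)\ge2S(S-M)\ge(S-M)^2.$$
Bonami's inequality, applied for each $\pi$, gives $\mathbb E(S-M)\le18\varepsilon$. Consequently $\mathbb E|M-1|\le19\varepsilon$.

Let $\mathcal A=\{(i,k):v_{ik}^2\ge1/2\}$. Averaging the bound $\sum_i\operatorname{dist}(a_i,\{0,1\})\le(S-M)+|M-1|$ over $\pi$ yields
$$\sum_{i,k}\big|v_{ik}^2-\mathbf 1_{\mathcal A}(i,k)\big|\le37\varepsilon q.\tag{3}$$
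Thus $\big||\mathcal A|-q\big|\le37\varepsilon q$, and $Y=\#\{i:(i,\pi(i))\in\mathcal A\}$ satisfies $\mathbb E|Y-1|\le38\varepsilon$.

For $p\le4\le q$, the $p$-th factorial moment of $Y$ is at most $|\mathcal A|^p/(q(q-1)\cdots(q-p+1))\le C$. So $\mathbb EY^4\le C$, and
$$\mathbb E\,Y(Y-1)\le\big(\mathbb EY^4\cdot\Pr(Y\ge2)\big)^{1/2}\le C\sqrt\varepsilon .$$
The number of ordered pairs of cells of $\mathcal A$ that share neither a row nor a column is $q(q-1)\,\mathbb EY(Y-1)\le C\sqrt\varepsilon q^2$.

Some cell of $\mathcal A$ therefore shares a row or column with all but $C\sqrt\varepsilon q$ cells of $\mathcal A$. Let $k_1$ and $k_2$ count the other cells of $\mathcal A$ in its row and in its column. Then $k_1+k_2\ge q/2$, and the pair count gives $k_1k_2\le C\sqrt\varepsilon q^2$. Hence $\min(k_1,k_2)\le C\sqrt\varepsilon q$. It follows that some row or column $\ell$ satisfies $|\mathcal A\setminus\ell|\le C\sqrt\varepsilon q$. Since $|\ell|=q$, also $|\mathcal A\triangle\ell|\le C\sqrt\varepsilon q$.

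Let $\tilde v$ equal $\operatorname{sign}(v)$ on $\ell$ and zero elsewhere, with $\operatorname{sign}(0)=1$. Entrywise, $(v-\tilde v)^2\le|v^2-\mathbf 1_\ell|$. Now (3) gives $\|v-\tilde v\|_F^2\le C\sqrt\varepsilon q$. ∎

**Proof of Lemma 3.2.** Index operators by cells $(i,k)$, and put $E=I-A-B$. Let $\mathcal P$ set to zero all entries whose two cells lie in different rows. This map is an average of conjugations by diagonal sign matrices, so it does not increase the nuclear norm. The same holds for taking the diagonal.

We have $\mathcal PI=I$ and $\mathcal PA=A$. A column matrix has only one nonzero entry in each row, so $\mathcal PB=\operatorname{diag}B$. Therefore
$$\|B-\operatorname{diag}B\|_*=\|\mathcal PE-E\|_*\le2\|E\|_* .$$

At the cell $(i,k)$, the diagonal entry of $A$ is a number $a_i$ that depends only on $i$. That of $B$ is a number $b_k$ that depends only on $k$, and the mean of the $b_k$ is $\beta$. Thus $\beta-b_k$ is the diagonal entry $1-a_i-b_k$ of $E$ minus its mean over $k$. Summing over cells gives
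$$\|\operatorname{diag}B-\beta I\|_*\le2\|\operatorname{diag}E\|_*\le2\|E\|_* .$$

Hence $\|B-\beta I\|_*\le4\|E\|_*$. On the other hand, $B$ has at most $\beta D/\tau$ summands, so its kernel has dimension at least $D(1-\beta/\tau)$. This gives $\|B-\beta I\|_*\ge\beta D(1-\beta/\tau)$. ∎

The next lemma turns non-homogeneity into a preferred neuron size. Write $\rho(b,z)=\sqrt{b^2+z^2}$, and let $\mathcal T$ consist of the six pairs $(s,t)$ with $s\in\{1,\frac12\}$ and $t\in\{-s,0,s\}$.

**Lemma A.1.** *Let $\sigma$ be as in Theorem 3.1. There are a function $G(b,z)=\sum_{(s,t)\in\mathcal T}\nu_{st}\,\sigma(sb+tz)$, a point $(b_*,z_*)$ with $z_*>0$, and a number $a>0$ such that:*

*i) $|G|\le\rho$ everywhere, and $G(b_*,\pm z_*)=\rho_*:=\rho(b_*,z_*)$.*

*ii) If $|G(b,z)|\ge\rho(b,z)/2>0$, then $|z|\ge a$ and $\rho(b,z)\le1/a$.*

*Proof.* Let $\psi(z)=\sigma(z)-2\sigma(z/2)$. By Assumption 3.1, $\psi(z)=o(|z|)$ at zero and at infinity. If $\psi$ vanished identically, $\sigma(z)/z$ would be invariant under halving $z$. It would then equal its one-sided limit at zero, making $\sigma$ homogeneous. So $\psi\not\equiv0$.

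Let $F(b,z)=\psi(b+z)+\psi(b-z)-2\psi(b)$. If $F\equiv0$, the continuous function $\psi$ is affine. It is then zero, because it is $o(|z|)$ at zero. So $F\not\equiv0$.

The ratio $F/\rho$ extends continuously by zero at the origin. It is even in $z$, vanishes on $z=0$, and tends to zero at infinity. Its absolute value therefore attains a positive maximum at some $(b_*,z_*)$ with $z_*>0$. The function $G=\rho_*F/F(b_*,z_*)$ satisfies i). The set where $|G|/\rho\ge1/2$ is compact and avoids $z=0$, which gives ii). ∎

**Lemma A.2.** *For $0<\delta<1$, there are signed permutation matrices $\xi_1,\dots,\xi_N$ with $N\le C\delta^{-8}D$ whose empirical mean $\hat{\mathbb E}$ has the following property. For every $b\in\mathbb R$ and every linear function $z$ of $\xi$, writing $\rho=\rho(b,z(\xi))$ and $r=(b^2+\mathbb Ez^2)^{1/2}$,*
$$\big|\hat{\mathbb E}\rho-\mathbb E\rho\big|\le\delta^2r,\qquad \big|\hat{\mathbb E}|\rho-r|-\mathbb E|\rho-r|\big|\le\delta^2r .$$

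*Proof.* By scaling, take $r=1$. Then $|b|\le1$ and $z=\langle v,\sqrt q\,\xi\rangle$ with $\|v\|_F\le1$. Note that $\|\sqrt q\,\xi\|_F=\sqrt D$.

Choose a $\delta^2/4$-net of $[-1,1]$ with $O(\delta^{-2})$ points. For each $b$ in the net, apply (2) to the 1-Lipschitz functions $\rho(b,\cdot)$ and $|\rho(b,\cdot)-1|$. The expected sum of all these suprema is $O(\delta^{-2}\sqrt{D/N})$. This is at most $\delta^2/2$ for a suitable $N\le C\delta^{-8}D$, and we fix a sample for which the sum is this small. Replacing a general $b$ by its nearest net point changes each deviation by at most $\delta^2/2$. ∎

**The construction.** We choose a small $\delta$, depending only on $\sigma$, in the proof of Theorem 3.1. Until then, constants do not depend on $\delta$. For $l\le N$ and $(s,t)\in\mathcal T$, define
$$x_{lst}=\lambda\big(\sqrt{2D}\,sb_*,\ \sqrt{2q}\,tz_*\xi_l\big),\qquad y_{lst}=R\sqrt{D/2}\,\big[\sigma(sb_*+tz_*)+\sigma(sb_*-tz_*)\big].$$
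Then $n=6N$, $\|x_{lst}\|_2\le\sqrt2\rho_*\lambda q$ and $\mathcal L(0)\le CR^2D$.

Write each neuron as $W_j=R(u_j,v_j)$, with $u_j\in\mathbb R$ and $v_j\in\mathbb R^{q\times q}$. Its preactivation on $x_{lst}$ is $sb_j+tz_j(\xi_l)$, where
$$b_j=\sqrt{2D}\,b_*u_j,\qquad z_j(\xi)=\sqrt{2q}\,z_*\langle v_j,\xi\rangle .$$

Let $h_1,\dots,h_q\in\{\pm1\}^q$ be the columns of a Hadamard matrix, which exists because $q$ is a power of two. The network $\theta^{\rm row}$ has the $2D$ neurons
$$u=\frac1{\sqrt{2D}},\qquad v=\pm\frac{e_ih_k^\top}{\sqrt{2q}},\qquad \alpha=\frac R{\sqrt{2D}}\qquad(1\le i,k\le q).$$
The network $\theta^{\rm col}$ is obtained by transposing each $v$.

In both networks, $\sum u_j^2=1$, $\sum u_jv_j=0$ and $\sum v_j\otimes v_j=I$. So $WW^\top=R^2I$, and also $\|\alpha\|_2=R$. Every $b_j$ equals $b_*$, and on every $\xi$ the two neurons of a $\pm$ pair have $z_j$ equal to $z_*$ and $-z_*$ in some order. Hence both networks interpolate the data.

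For an arbitrary neuron, put
$$g_j=\hat{\mathbb E}\,G(b_j,z_j),\qquad r_j^2=b_j^2+\mathbb Ez_j^2=2Db_*^2u_j^2+2z_*^2\|v_j\|_F^2 .$$
Call the neuron *efficient* if $|g_j|\ge(1-\delta)r_j>0$. Set $\tau=a^2/(4z_*^2)$. Lemma A.1 gives $z_*\ge a$, so $\tau\le1/4$.

**Lemma A.3.** *Every neuron satisfies $|g_j|\le(1+\delta^2)r_j$. If $\delta$ is small enough, every efficient neuron has $\|v_j\|_F^2\ge\tau$, and there is a line matrix $\tilde v_j$ of the same norm with $\|v_j-\tilde v_j\|_F\le C\delta^{1/8}\|v_j\|_F$.*

*Proof.* Drop the index $j$. Since $\mathbb E\rho^2=r^2$, Lemmas A.1 and A.2 give
$$|g|\le\hat{\mathbb E}\rho\le\mathbb E\rho+\delta^2r\le(1+\delta^2)r.$$
For an efficient neuron, this chain also gives $\mathbb E\rho\ge(1-2\delta)r$ and $\hat{\mathbb E}(\rho-|G|)\le2\delta r$. Hence
$$\mathbb E(\rho-r)^2=2r(r-\mathbb E\rho)\le4\delta r^2,\qquad \hat{\mathbb E}|\rho-r|\le3\sqrt\delta\,r .$$

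Some sample point therefore satisfies $(\rho-|G|)+|\rho-r|\le5\sqrt\delta\,r\le r/4$. At that point, $\rho\ge3r/4$ and $|G|\ge\rho/2$. Lemma A.1 gives $|z|\ge a$ there, and $r\le2/a$. Evaluating $b^2=\rho^2-z^2$ at that point,
$$\mathbb Ez^2=r^2-b^2=z^2+(r^2-\rho^2)\ge a^2-C\sqrt\delta\ge a^2/2 .$$
This is the bound $\|v\|_F^2\ge\tau$. Finally, Cauchy–Schwarz gives
$$\mathbb E|z^2-\mathbb Ez^2|=\mathbb E|\rho^2-r^2|\le4\sqrt\delta\,r^2\le C\sqrt\delta\,\mathbb Ez^2,$$
so Lemma 3.1 applies with $\varepsilon=C\sqrt\delta$. ∎

**Proof of Theorem 3.1.** Part i) was checked in the construction. Define
$$\Lambda(\theta)=\frac1N\sum_{l}\sum_{(s,t)\in\mathcal T}\nu_{st}f_\theta(x_{lst})=\sum_j\alpha_jg_j .$$
On interpolators it equals $\Lambda_*=R\sqrt{2D}\rho_*$. In general,
$$|\Lambda(\theta)-\Lambda_*|\le\|\nu\|_2\sqrt{6\mathcal L(\theta)}.\tag{4}$$
Taking $\theta=0$ gives $\mathcal L(0)\ge cR^2D$.

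We measure the share of column neurons by
$$\Omega(\theta)=\frac1D\sum_j\chi(v_j),\qquad \chi(v)=\frac{q\max_k\|ve_k\|_2^2-\|v\|_F^2}{q-1}.$$
We have $0\le\chi(v)\le\|v\|_F^2$. The lower value is taken on row matrices and the upper value on column matrices. If $\|v\|_F=\|\tilde v\|_F$, then $|\chi(v)-\chi(\tilde v)|\le3\|v\|_F\|v-\tilde v\|_F$. The function $\Omega$ is continuous and invariant under permutation and padding, with $\Omega(\theta^{\rm row})=0$ and $\Omega(\theta^{\rm col})=1$.

*Claim.* For small $\delta$ and every $m$, no $\theta\in\mathcal B_{\rm op}(m,\lambda)$ has both $\Omega(\theta)=\tau/2$ and $\Lambda(\theta)\ge(1-\delta^2)\Lambda_*$.

Suppose that $\theta$ has both properties. The constraint on $W$ gives $\sum u_j^2\le1$ and $\sum v_j\otimes v_j\preceq I$. Hence $\sum r_j^2\le S:=2D\rho_*^2$. Since $\|\alpha\|_2\le R$, we also have $\sum g_j^2\ge(1-2\delta^2)S$.

Let $J$ be the set of efficient neurons, and put $S_J=\sum_{j\in J}r_j^2$. By Lemma A.3,
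$$(1-2\delta^2)S\le(1+3\delta^2)S_J+(1-\delta)(S-S_J),$$
so $S-S_J\le5\delta S$. As $S_J\le2Db_*^2+2z_*^2\sum_J\|v_j\|_F^2$, it follows that
$$\sum_{j\notin J}\|v_j\|_F^2\le D-\sum_{j\in J}\|v_j\|_F^2=\Big\|I-\sum_{j\in J}v_j\otimes v_j\Big\|_*\le C\delta D .$$

For $j\in J$, replace $v_j$ by the line matrix $\tilde v_j$ of Lemma A.3. This changes $v_j\otimes v_j$ by at most $C\delta^{1/8}\|v_j\|_F^2$ in nuclear norm. Let $A$ and $B$ be the resulting sums over row and column matrices, and put $\beta=\operatorname{tr}B/D$. Then
$$\|I-A-B\|_*\le C\delta^{1/8}D,\qquad |\beta-\tau/2|=|\beta-\Omega(\theta)|\le C\delta^{1/8}.$$
Lemma 3.2 now gives $\tau/16\le C\delta^{1/8}$. This is false for a sufficiently small $\delta$ depending only on $\sigma$, which proves the claim.

Fix such a $\delta$, so that $n\le Cd$. By the claim and (4), there is $c_0>0$, depending only on $\sigma$, such that
$$\theta\in\mathcal B_{\rm op}(m,\lambda),\quad\Omega(\theta)=\tau/2\qquad\Longrightarrow\qquad\sqrt{\mathcal L(\theta)}\ge c_0Rq .$$

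Take a path as in ii), with $c\le1$, and divide it by $1+c$. The scaled path lies in $\mathcal B_{\rm op}(m,\lambda)$. Along it, $\Omega$ moves from $0$ to $(1+c)^{-2}>\tau/2$, so some point has $\sqrt{\mathcal L}\ge c_0Rq$. By (1), undoing the scaling changes each output by at most $3cLR^2\cdot\sqrt2\rho_*\lambda q$. For small $c$, this is at most $c_0Rq/2$. The original path therefore reaches loss $c_0^2R^2D/4$, which is at least $c\,\mathcal L(0)$ after decreasing $c$. ∎

**Proof of Corollary 3.1.** Clearly ii) implies iii), and Theorem 3.1 shows that iii) implies i). For the remaining implication we use the square-root paths of Zhang et al. (2026).

Let $\sigma$ be homogeneous, and multiply both layers of neuron $j$ by $\sqrt{p_j}$, where $p_j\ge0$. The outputs, $WW^\top$ and $\|\alpha\|_2^2$ are all linear in $p$. By Carathéodory's theorem for cones, some $p\ge0$ with at most $k=n+d^2+1$ nonzero entries gives the same values as $p=\mathbf 1$. The segment between these two vectors joins any solution, within $\mathcal O_{\rm op}(m,\lambda)$, to one with at most $k$ nonzero neurons.

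Two solutions $\theta,\theta'$ with disjoint supports are joined by $\sqrt{1-t}\,\theta+\sqrt t\,\theta'$. Along this path, the three quantities above are convex combinations of their endpoint values. If $m\ge3k$, any two solutions with at most $k$ nonzero neurons can be joined through a copy of one of them placed in slots that neither uses. ∎

### A.2 AdamW

**Proof of Theorem 3.2.** Fix $\theta^0\in\mathcal O_{\max}(m_0,\lambda)$, padded to width $m$. Suppose that $\theta\in\mathcal B_{\max}(m,\lambda)$ has output vector $(1-t)y$, where $0\le t\le1$, and that
$$\|\alpha\|_1\le R(m-m_0-n-1).\tag{5}$$
We join $\theta$ to $\theta^0$ with loss at most $t^2\mathcal L(0)$.

Write $\alpha_j=s_j|\alpha_j|$ with $s_j=\pm1$. The polytope
$$\Big\{p\in[0,R]^m:\ \sum_jp_js_j\sigma(XW_j)=(1-t)y,\quad\sum_jp_j=\|\alpha\|_1\Big\}$$
contains $(|\alpha_j|)_j$. Move linearly to a vertex, using $(s_jp_j)_j$ as the second layer. At a vertex, at most $n+1$ coordinates lie strictly between $0$ and $R$, and at most $\|\alpha\|_1/R$ equal $R$. By (5), at least $m_0$ coordinates vanish.

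Move the first-layer weights of $m_0$ such neurons to those of $\theta^0$, which does not change the output. Then interpolate the second layer to the corresponding copy of $\theta^0$. The output moves along the segment from $(1-t)y$ to $y$.

A neuron can be moved into an idle slot at constant output, by copying its first-layer weights and then transferring its coefficient linearly. Since $m>m_0$, such moves put the reference neurons in their prescribed slots. Shrinking the idle first-layer weights completes the path.

For i), take $t=(m_0+n+1)/m$ and first shrink the second layer of each endpoint by the factor $1-t$. This costs at most $t^2\mathcal L(0)$ and ensures (5). For ii), take $t=0$. We have $\mathcal O_{\rm op}(m,\lambda)\subseteq\mathcal O_{\max}(m,\lambda)$, and (5) follows from $\|\alpha\|_1\le R\sqrt m$. ∎

### A.3 Normalized GD

**Proof of Theorem 3.3 i).** Let $\theta,\theta'\in\mathcal O_F(m,\lambda)$, and define
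$$\Psi(\theta)=\big(f_\theta(X)/\sqrt n,\ \|W\|_F^2,\ \|\alpha\|_2^2\big)\in\mathbb R^{n+2}.$$
This vector is a sum over neurons, and neuron $j$ contributes a vector of norm at most $C(\|W_j\|_2^2+\alpha_j^2)$.

It suffices to find a path on which $\Psi$ stays within $CR^{3/2}$ of the segment $[\Psi(\theta),\Psi(\theta')]$. On such a path, both layers have norm at most $R+C\sqrt R$. Projecting each layer radially onto its ball fixes the endpoints and, by (1), changes each output by $O(R^{3/2})$. The projected path has loss $O(R^3)$.

Give slot $j$ the weight $w_j=\|W_j\|_2^2+\alpha_j^2+\|W_j'\|_2^2+\alpha_j'^2$, so that $\sum w_j\le4R^2$. Divide the slots into three classes.

- The *heavy* slots $H$ have $w_j>R$. There are at most $4R$ of them.
- The *spare* slots are the $|H|$ slots of least weight. They are not heavy, since $m\ge2|H|$. Their total weight is at most $4R^2|H|/m\le2R^{3/2}$.
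- The remaining slots are *light*.

By hypothesis, $|\sigma(sz)-s\sigma(z)|\le C$ for $s\in[0,1]$. Multiplying both layers of all heavy neurons of an endpoint by $\sqrt t$ therefore multiplies their contribution to $\Psi$ by $t$, up to an error $C\sum_H|\alpha_j|\le CR^{3/2}$.

The path has four stages.

1. Shrink the spare slots to zero.
2. Transfer the heavy neurons of $\theta$ to the spare slots, scaling the old copies by $\sqrt{1-t}$ and the new copies by $\sqrt t$.
3. As $t$ runs from $0$ to $1$, scale the transferred neurons by $\sqrt{1-t}$, and fill the heavy slots with $\sqrt t$ times the neurons of $\theta'$. Switch each light slot $j$ from $\theta$ to $\theta'$ at a time $U_j$, by pausing $t$ and moving that slot linearly.
4. Grow the spare slots to their values in $\theta'$.

The heavy and spare slots cause a deviation $O(R^{3/2})$ from the segment. If the $U_j$ are distinct, a switch in progress adds $O(R)$. The remaining deviation is
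$$Z(t)=\sum_{j\text{ light}}\big(\mathbf 1\{U_j\le t\}-t\big)\Delta_j,$$
where $\Delta_j$ is the change in the contribution of slot $j$. We have $\sum\|\Delta_j\|_2^2\le C\sum_{\rm light}w_j^2\le CR^3$.

Take the $U_j$ independent and uniform on $(0,1)$. Then $Z(t)/(1-t)$ is a martingale. Doob's $L^2$ inequality on $[0,1/2]$, together with the symmetry $t\mapsto1-t$, gives $\mathbb E\sup_t\|Z(t)\|_2^2\le8\sum\|\Delta_j\|_2^2$. Some choice of distinct times therefore has $\sup_t\|Z(t)\|_2\le CR^{3/2}$. ∎

**Proof of Theorem 3.3 ii).** Write $\sigma(z)=z\Phi(z)$, where $\Phi$ is the Gaussian or logistic distribution function. On $[0,\infty)$, the function $T=2\Phi-1$ increases from $0$ to $1$ and satisfies $1-T(z)\le2e^{-z}$. Also, $\sigma(z)+\sigma(-z)=|z|T(|z|)$.

The function $h(z)=T(z)-T(z/2)$ is nonnegative and attains its maximum $h_*>0$ at some $\zeta>0$. Fix $\tau\in(0,1)$ such that $h\le h_*/2$ on $[0,\tau\zeta]$.

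*Step 1: the dataset.* Put
$$k=\lceil\log_2(1/\lambda)\rceil,\quad d=k+1,\quad M=2^k,\quad r=\frac1{8\sqrt d\,\lambda},\quad z_*=\frac r{\sqrt{dM}},\quad K=\frac{z_*}\zeta .$$
Then $M\le2/\lambda$, $M\asymp r\sqrt d$ and $K\asymp r^{1/2}d^{-3/4}$. Asymptotic notation refers to $\lambda\to0$ and is uniform in $m$.

We work with the ball of radius $r$ and inputs of norm at most $8\sqrt d$. Dividing the inputs by $8\sqrt d$, and multiplying the labels and parameters by $8\sqrt d$, gives the normalization of the theorem. This multiplies losses by $64d$.

Index coordinates by $0,\dots,k$, and write $[k]=\{1,\dots,k\}$. Call $u\in\{\pm1\}^k$ even or odd according as $\prod_iu_i$ is $1$ or $-1$. The network $\theta^{\rm even}$ has the $M$ neurons $\pm z_*(1,u)$ with $u$ even, each with coefficient $r/\sqrt M$. Define $\theta^{\rm odd}$ in the same way. In both networks, each layer has Frobenius norm $r$.

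There are two families of inputs, repeated so that each makes up half of the dataset.

- *Axis inputs* are $\pm te_i$, for $0\le i\le k$ and $t\in\{1,1/K,1/(2K)\}$.
- *Cube inputs* are $\pm x_{S,\xi,t}$, where $x_{S,\xi,t}=te_0+8\sum_{i\in S}\xi_ie_i$. Here $\emptyset\ne S\subsetneq[k]$, $\xi\in\{\pm1\}^k$ and $t\in\{2,4\}$.

Each input vanishes in some coordinate $i\in[k]$. Flipping $u_i$ shows that the two networks agree on it, and we take their common output as the label. Cube labels do not depend on $\xi$, because the restriction to $S$ of a uniform even $u$ is uniform.

Let $Q=r^2/\sqrt d$, and define
$$\Omega(\theta)=\frac1Q\sum_j\alpha_j\,\omega(W_j),\qquad \omega(w)=\min\Big\{|w_0|,\ 2\min_{0\le i\le k}|w_i|\Big\}\cdot\mathbf 1\Big\{\prod_{i=1}^k(w_0w_i)<0\Big\}.$$
This function is continuous and invariant under permutation and padding. It equals $0$ at $\theta^{\rm even}$ and $1$ at $\theta^{\rm odd}$, so every path between them contains a point with $\Omega=\tau^2/4$.

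Put $\varepsilon=r^{3/2}d^{-5}$. We show that such a point cannot have $\mathcal L\le\varepsilon^2$. This proves the theorem, since
$$64d\,\varepsilon^2=\tfrac18\lambda^{-3}d^{-21/2}\ge\lambda^{-3}/\log^{11}(1/\lambda)$$
for small $\lambda$. Suppose, then, that $\theta$ lies in the ball, $\Omega(\theta)=\tau^2/4$ and $\mathcal L(\theta)\le\varepsilon^2$.

*Step 2: the axis inputs control the neurons.* Write $\bar f(x)=f_\theta(x)+f_\theta(-x)$ and $\mu=1+h_*/K$. Then
$$\Lambda(\theta):=\sum_{i=0}^k\Big[\bar f(e_i)+\bar f\Big(\frac{e_i}K\Big)-2\bar f\Big(\frac{e_i}{2K}\Big)\Big]=\sum_j\alpha_j\sum_i\psi(W_{ij}),$$
where $\psi(z)=\mu|z|-\phi(z)-p(z)$ and
$$\phi(z)=|z|\big(1-T(|z|)\big),\qquad p(z)=\frac{|z|}K\Big(h_*-h\Big(\frac{|z|}K\Big)\Big).$$
The functions $\psi$, $\phi$ and $p$ are all nonnegative.

On interpolators, $\Lambda=\sqrt d\,r^2(\mu-1+T(z_*))=\mu\sqrt d\,r^2-o(1)$. Hence
$$\Delta:=\mu\sqrt d\,r^2-\Lambda(\theta)\le Cd\varepsilon .$$
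Let $\ell_j=\|W_j\|_2/\sqrt d$. Since $\sum_j|\alpha_j|\,d\ell_j\le\sqrt d\,r^2$ and $\mu\ge1$,
$$\sum_j|\alpha_j|\Big[\big(d\ell_j-\|W_j\|_1\big)+\sum_i\phi(W_{ij})+\sum_ip(W_{ij})\Big]\le\Delta,\tag{6}$$
and every term on the left is nonnegative. We also have $\Lambda(\theta)\le\mu\sqrt d\sum_j(\alpha_j)_+\|W_j\|_2$, which gives
$$\sum_j(\alpha_j-\|W_j\|_2)^2\le2\sum_j\big(\alpha_j^2+\|W_j\|_2^2-2(\alpha_j)_+\|W_j\|_2\big)\le4\Delta.\tag{7}$$

Call neuron $j$ *flat* if $\ell_j>0$ and $\sum_i\big||W_{ij}|-\ell_j\big|\le\ell_j/16$. Any other neuron satisfies
$$2\ell_j(d\ell_j-\|W_j\|_1)=\sum_i(|W_{ij}|-\ell_j)^2\ge\frac{\ell_j^2}{256d}.$$
By (6) and $\|W_j\|_1\le d\ell_j$,
$$\sum_{j\text{ not flat}}|\alpha_j|\,\|W_j\|_1\le512d^2\Delta=o(Q).\tag{8}$$

A flat neuron has the *pattern* $u\in\{\pm1\}^k$ given by $u_i=\operatorname{sign}(W_{0j}W_{ij})$. Let $V(u)$ be the sum of $\alpha_j|W_{0j}|$ over flat neurons with pattern $u$. On a flat neuron, $\omega(W_j)$ equals $|W_{0j}|$ if the pattern is odd and zero otherwise. Thus (8) gives
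$$\sum_{u\text{ odd}}V(u)=\big(\tau^2/4+o(1)\big)Q.\tag{9}$$

*Step 3: the cube inputs force $V$ to be nearly constant on odd patterns.* Consider a flat neuron with pattern $u$. Its contribution to $\bar f$ is even in $W_j$, so we may take $W_{0j}>0$. For $x=x_{S,\xi,t}$,
$$|\langle(1,u),x\rangle|\ge2,\qquad \big|\langle W_j,x\rangle-\ell_j\langle(1,u),x\rangle\big|\le\ell_j/2 .$$
For both values of $t$, the sign of $\langle W_j,x\rangle$ is therefore $\operatorname{sign}(\sum_{i\in S}\xi_iu_i)$, where $\operatorname{sign}(0)=1$. Moreover, $W_{0j}\le|\langle W_j,x\rangle|\le9dW_{0j}$. Since $T$ is increasing, $\phi(\langle W_j,x\rangle)\le9d\,\phi(W_{0j})$. By (6) and (8),
$$\bar f(x)=\sum_{j\text{ flat}}\alpha_j|\langle W_j,x\rangle|+O(d^2\Delta).$$

Write $u^S=\prod_{i\in S}u_i$ and $\hat V(S)=\sum_uV(u)u^S$. Averaging over $\xi$ gives
$$\frac12\,\mathbb E_\xi\Big[\xi^S\big(\bar f(x_{S,\xi,4})-\bar f(x_{S,\xi,2})\big)\Big]=\gamma_{|S|}\hat V(S)+O(d^2\Delta),\tag{10}$$
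where
$$\gamma_l=2^{1-l}\sum_{i\le l/2}(-1)^i\binom li=(-1)^{\lfloor l/2\rfloor}\,2^{1-l}\binom{l-1}{\lfloor l/2\rfloor}.$$
The last binomial coefficient is the largest of $l$ coefficients that sum to $2^{l-1}$, so $|\gamma_l|\ge1/l$.

The left side of (10) vanishes on interpolators, since the labels do not depend on $\xi$. Its mean square over $S$ is therefore $O(\varepsilon^2)$. Hence the mean of $\hat V(S)^2$ over $S\ne\emptyset,[k]$ is $O(d^8\varepsilon^2)$.

The two omitted characters span the functions that are constant on each parity class. Let $\bar V$ be the mean of $V$ over odd patterns. Parseval's identity gives $\sum_{u\text{ odd}}(V(u)-\bar V)^2\le Cd^8\varepsilon^2$, so
$$\sum_{u\text{ odd}}|V(u)-\bar V|\le C\sqrt M\,d^4\varepsilon\le Cr^2d^{-3/4}=o(Q).\tag{11}$$

*Step 4: too few neurons are available to cover the odd patterns.* Call a flat neuron *small* if $|W_{0j}|\le\tau z_*$, and *large* otherwise. A small neuron has $p(W_{0j})\ge h_*|W_{0j}|/(2K)$. By (6),
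$$\sum_{j\text{ small}}|\alpha_j||W_{0j}|\le2K\Delta/h_*\le Cr^2d^{-19/4}=o(Q).\tag{12}$$

Let $J$ be the set of large neurons with odd pattern. Flat neurons satisfy $\|W_j\|_2\ge\frac{16}{17}\sqrt d\,|W_{0j}|$, and $\sqrt d\,z_*^2=Q/M$. Combining (9), (12) and (7),
$$\Big(\frac{\tau^2}4+o(1)\Big)Q=\sum_{j\in J}\alpha_j|W_{0j}|\ge\sum_{j\in J}\|W_j\|_2|W_{0j}|-2r\sqrt\Delta\ge\frac{16}{17}\tau^2Q\,\frac{|J|}M-o(Q).$$
Thus $|J|\le M/3$ for small $\lambda$.

At least $M/6$ of the $M/2$ odd patterns therefore carry no large neuron. By (12), the sum of $|V(u)|$ over these patterns is $o(Q)$. By (9), $\bar V=(\tau^2/2+o(1))Q/M$. Hence
$$\sum_{u\text{ odd}}|V(u)-\bar V|\ge\big(\tau^2/12-o(1)\big)Q,$$
which contradicts (11). ∎

**Proof of Corollary 3.2.** The statement about $\mathsf B_{\max}$ follows from Theorem 3.2 i), and the statement about $\mathsf B_F$ from Theorem 3.3.

If the inputs lie in the unit ball and $\mathcal O_{\rm op}(m,\lambda)\ne\emptyset$, then (1) gives $|y_i|\le LR^2$. So ${\rm bar}_{\rm op}(m,\lambda)\le\mathcal L(0)\le L^2\lambda^{-4}$.

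For the lower bound, apply Theorem 3.1 with the largest power of two $q$ such that $C\lambda q\le1$. For small $\lambda$, we have $q\ge4$ and $q\ge1/(2C\lambda)$. The inputs then lie in the unit ball, and the barrier is at least $c^2q^2\lambda^{-2}=\Omega(\lambda^{-4})$ at every width $m\ge2q^2$. ∎
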